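\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On mean square boundedness of discrete-time state-dependent jump linear
systems: A triangle inequality approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the pre-stabilization result of
Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan. The result concerns
a discrete-time jump linear system whose state selects one of two transition
matrices, driven by Gaussian noise and a bounded control offset. It says that
if the strict coupled Lyapunov inequalities for the two transition matrices
have a common positive definite solution, then the second moment of the state
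is at most a constant plus a geometrically decaying term. We regard the square
root of the expected Lyapunov function as a norm. The linear part of the
dynamics contracts this norm, and the triangle inequality accounts for the
noise and the offset together. No cross term has to be estimated, and the noise
and the offset enter only through a uniform bound on second moments. In
particular, the noise may be correlated with the next mode.
\end{abstract}

\section{Introduction}

A random jump linear system moves among finitely many linear models, its modes,
at the command of a random process. When that process is a Markov chain, one
speaks of a Markov jump linear system (MJLS). Mean square stability of an MJLS
is characterized by coupled Lyapunov inequalities, and the theory is presented
in the monographs \cite{costa,dragan}.

In a \textit{state-dependent jump linear system} (SDJLS), the transition
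probabilities also depend on the continuous state. The mode alone then need not
be a Markov chain, and the second moments in general obey no closed linear
recursion. Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan
\cite{source} designed a receding horizon controller for such systems. Their
stability guarantee is \cite[Proposition 1]{source}: under two families of
coupled Lyapunov inequalities with a common solution, the closed loop is bounded
in mean square for every admissible control offset. This is the result that we
prove again here.

The proof in \cite[Appendix A]{source} expands the conditional increment of a
quadratic Lyapunov function into six terms. Two of them are removed by
independence of the noise, three are bounded through eigenvalues, and the last
is absorbed by Young's inequality with a parameter that must be tuned to the
stability margin. We know of no other proof of the proposition. Among related
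results, Lutz and Stilwell \cite{lutz} characterized uniform mean square
stability by linear matrix inequalities (LMIs) when the transition matrix
follows an unknown deterministic sequence in a finite set. Zacchia Lun,
D'Innocenzo and Di Benedetto \cite{zacchia} treated time-varying transition
matrices in a polytope. In both works the mode remains a Markov chain.
Chatterjee and Lygeros \cite{chatterjee} obtained moment bounds for stochastic
receding horizon control from drift conditions. For an SDJLS, verifying such a
condition is precisely the computation made in \cite{source}.

Our approach avoids that computation by never expanding the square. Its
ingredients are classical. The mode-dependent Lyapunov function and its decrease
in the absence of inputs are standard \cite{costa,dragan}, and both are used in
\cite{source}. Combining a contracting norm with the triangle inequality is the
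familiar way to see that a stable deterministic linear system is input-to-state
stable (see \cite{jiang} for this notion). Minkowski's inequality is likewise a
usual tool for moments of random linear recursions \cite{vervaat,collamore}.
What we add is the observation that this argument applies directly to an SDJLS,
provided that the norm at time $k$ is weighted by the random mode at time $k$.

In summary, under the Lyapunov inequalities of \cite{source}, this article
provides:
\begin{itemize}
\item a proof of the full mean square estimate from one conditional
expectation, the triangle inequality and a geometric series;
\item the same estimate for any additive disturbance with uniformly bounded
second moments, as long as the mode obeys the prescribed transition law. This
includes noise correlated with the next mode, which the assumptions of
\cite{source} allow but the computation there does not cover.
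\end{itemize}

Section \ref{sec:setup} recalls the model. Section \ref{sec:prestab} states the
estimate and derives the gain synthesis from it. Section \ref{sec:example} works
out an example, and section \ref{sec:conclusions} concludes. The complete proof
of the estimate is in Appendix \ref{app:proof}.

\textit{Notation:} We write $\Vert\cdot\Vert$ for the Euclidean norm,
$\mathbb{I}_n$ for the identity matrix and $\mathbb{N}_{\ge0}$ for the
non-negative integers. For symmetric matrices, $L\prec M$ ($L\preceq M$) means
that $M-L$ is positive definite (semidefinite). The symbol $\ast$ stands for a
block determined by symmetry. All random variables live on one probability space
$(\Omega,\F,\mathrm{Pr})$, with expectation $\E$. The $L^2$ norm of a random
vector $z$ is $(\E\Vert z\Vert^2)^{1/2}$.

\section{Problem setup}\label{sec:setup}

Following \cite{source}, let
\begin{equation}\label{eq:open}
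x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+w_k,\qquad k\in\mathbb{N}_{\ge0},
\end{equation}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$ and
$\theta_k\in S=\{1,\dots,N\}$. The initial state $x_0$ is a given vector, and
$\F_k=\sigma\{(\theta_t,x_t):0\le t\le k\}$.

\medskip
\noindent\textbf{Assumption 1.} Each $w_k$ has law
$\mathcal{N}(0,\mathbb{I}_n)$ and is independent of $\F_k$.

\medskip
\noindent\textbf{Assumption 2.} There are stochastic matrices $(\lambda_{ij})$,
$(\mu_{ij})$ and a partition of $\mathbb{R}^n$ into Borel sets $\mathcal{C}_1$,
$\mathcal{C}_2$ such that
\begin{equation}\label{eq:trans}
\mathrm{Pr}\{\theta_{k+1}=j\mid\F_k\}=\pi_{\theta_kj}(x_k),\qquad
\pi_{ij}(x)=\begin{cases}\lambda_{ij},&x\in\mathcal{C}_1,\\
\mu_{ij},&x\in\mathcal{C}_2.\end{cases}
\end{equation}
In \cite{source} the set $\mathcal{C}_1$ is a polyhedron. Its shape will not
matter here.

\subsection{Control policies}

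The input is $u_k=K_{\theta_k}x_k+\nu_k$, with fixed gains
$K_i\in\mathbb{R}^{m\times n}$ and an offset $\nu_k$. In \cite{source} the
offset comes from an on-line optimization, of which only the following property
is relevant to stability.

\medskip
\noindent\textbf{Assumption 3.} Each $\nu_k$ is $\F_k$-measurable and takes its
values in a fixed compact set $\mathbb{U}\subset\mathbb{R}^m$.

\medskip
With $\tilde A_i=A_i+B_iK_i$, the closed loop reads
\begin{equation}\label{eq:closed}
x_{k+1}=\tilde A_{\theta_k}x_k+d_k,\qquad d_k=B_{\theta_k}\nu_k+w_k.
\end{equation}
Put $D=\sqrt n+\max_{i\in S,\,\nu\in\mathbb{U}}\Vert B_i\nu\Vert$. Assumptions 1
and 3 and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:dist}
\E\Vert d_k\Vert^2\le D^2,\qquad k\in\mathbb{N}_{\ge0}.
\end{equation}
The proofs make no other use of these two assumptions.

\section{Pre-stabilization results}\label{sec:prestab}

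The first assertion below is \cite[Proposition 1]{source}. The gains are
arbitrary, so gains restricted to a subspace, as they are there, are included.

\begin{prop}\label{prop:main}
Let Assumptions 1--3 hold. Suppose that there are matrices
$P_1,\dots,P_N\succ0$ such that, for all $i\in S$,
\begin{equation}\label{eq:lmi}
\tilde A_i^T\Big(\sum_{j=1}^N\lambda_{ij}P_j\Big)\tilde A_i\prec P_i,
\qquad
\tilde A_i^T\Big(\sum_{j=1}^N\mu_{ij}P_j\Big)\tilde A_i\prec P_i.
\end{equation}
Then there are $\beta_1\ge1$, $\beta_2>0$ and $q\in(0,1)$, independent of $x_0$,
$\theta_0$ and the choice of offsets, for which the solution of
\eqref{eq:closed} satisfies
\begin{equation}\label{eq:msb}
\E\Vert x_k\Vert^2\le\beta_1\Vert x_0\Vert^2q^k+\beta_2,\qquad
k\in\mathbb{N}_{\ge0}.
\end{equation}
The conclusion remains true if Assumptions 1 and 3 are replaced by the bound
\eqref{eq:dist} with some fixed $D>0$.
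\end{prop}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

\begin{rem}\label{rem:idea}
The main difference from \cite{source} is the order of two operations. There,
one conditions on $\F_k$ first, and must then handle the products of the state,
the offset and the noise. Here, $d_k$ is split off first. The remaining vector
$\tilde A_{\theta_k}x_k$ is known at time $k$, so conditioning acts only on
$P_{\theta_{k+1}}$, and \eqref{eq:trans} says exactly what it does.
\end{rem}

\begin{rem}
The proof gives the explicit bound \eqref{eq:explicit}. Its limit as
$k\to\infty$ is attained within the class \eqref{eq:dist}: take $n=N=1$,
$P_1=1$, $\tilde A_1=\sqrt q$ and $d_k\equiv D$, so that
$x_k\to D/(1-\sqrt q)$. For centred noise that is conditionally independent of
the next mode, expanding the square can give a smaller $\beta_2$. Like
\cite[Proposition 1]{source}, Proposition \ref{prop:main} makes no claim that
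the constants are optimal.
\end{rem}

For completeness we also derive the synthesis result
\cite[Proposition 2]{source}. The argument is the usual Schur complement step,
written out.

\begin{prop}\label{prop:synthesis}
Let Assumptions 1--3 hold, and put
\[
\Lambda_i=\begin{bmatrix}\sqrt{\lambda_{i1}}\,\mathbb{I}_n&\cdots&
\sqrt{\lambda_{iN}}\,\mathbb{I}_n\end{bmatrix}^T,\qquad
\Gamma_i=\begin{bmatrix}\sqrt{\mu_{i1}}\,\mathbb{I}_n&\cdots&
\sqrt{\mu_{iN}}\,\mathbb{I}_n\end{bmatrix}^T.
\]
Suppose that matrices $X_i\succ0$ and $Y_i$ satisfy
\begin{equation}\label{eq:synthesis}
\begin{bmatrix}-X_D&Z(A_iX_i+B_iY_i)\\ \ast&-X_i\end{bmatrix}\prec0
\qquad\text{for all } i\in S,\ Z\in\{\Lambda_i,\Gamma_i\},
\end{equation}
where $X_D=\mathrm{diag}\{X_1,\dots,X_N\}$. Then \eqref{eq:msb} holds with the
gains $K_i=Y_iX_i^{-1}$.
\end{prop}

\begin{proof}
Let $P_i=X_i^{-1}$ and $M=Z\tilde A_i$, so that the upper right block in
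\eqref{eq:synthesis} is $MX_i$. Multiply \eqref{eq:synthesis} on the right by
$\left[\begin{smallmatrix}X_D^{-1}M\\ P_i\end{smallmatrix}\right]$, which has
full column rank, and on the left by its transpose. The result is
$M^TX_D^{-1}M-P_i\prec0$. For $Z=\Lambda_i$ and $Z=\Gamma_i$ these are the two
inequalities \eqref{eq:lmi}, and Proposition \ref{prop:main} applies.
\end{proof}

\section{Illustrative Example}\label{sec:example}

The following system has an unstable mode, and its jumps are triggered by the
noise. Take $n=m=1$, $N=2$, $\tilde A_1=0.4$, $\tilde A_2=1.2$, $B_1=B_2=1$,
$\mathbb{U}=\mathcal{C}_1=[-1,1]$, and
\[
(\lambda_{ij})=\begin{bmatrix}1/2&1/2\\ 1/2&1/2\end{bmatrix},\qquad
(\mu_{ij})=\begin{bmatrix}3/4&1/4\\ 3/4&1/4\end{bmatrix}.
\]
Let $\theta_0=1$, let the $w_k$ be independent standard Gaussian variables with
distribution function $\Phi$, and let $\nu_k\in\mathbb{U}$ be any Borel function
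of $(\theta_k,x_k)$. Set $\theta_{k+1}=1$ if
$\Phi(w_k)\le\pi_{\theta_k1}(x_k)$, and $\theta_{k+1}=2$ otherwise. Since
$\Phi(w_k)$ is uniform on $(0,1)$ and independent of $\F_k$, Assumptions 1--3
hold.

Choose $P_1=1$ and $P_2=9$. The two weighted sums in \eqref{eq:lmi} equal $5$
and $3$. Since $5\tilde A_i^2=0.8P_i$ for both modes, we may take $q=0.81$,
$c_1=1$, $c_2=9$ and $D=2$ in \eqref{eq:explicit}, which gives
\[
\E\,x_k^2\le 9\,\big(0.9^k|x_0|+20\big)^2.
\]

The example also shows what is gained by leaving the square unexpanded. The
first identity in \cite[Appendix A]{source} replaces $P_{\theta_{k+1}}$ by its
conditional mean even in the terms that contain $w_k$. This is valid when $w_k$
and $\theta_{k+1}$ are conditionally independent given $\F_k$. That hypothesis
is natural, but it does not follow from Assumptions 1--3. Here, on the event
$\{x_k\in\mathcal{C}_1\}$, we have $\theta_{k+1}=2$ exactly when $w_k>0$, and so
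\[
\E[P_{\theta_{k+1}}w_k\mid\F_k]=\frac{8}{\sqrt{2\pi}},\qquad\text{whereas}\qquad
\E[P_{\theta_{k+1}}\mid\F_k]\;\E[w_k\mid\F_k]=0.
\]
The statement in \cite{source} is unaffected, since Appendix \ref{app:proof}
proves it without this hypothesis.

\section{Conclusions}\label{sec:conclusions}

The coupled Lyapunov inequalities \eqref{eq:lmi} say that the linear part of an
SDJLS is a contraction between successive mode-weighted $L^2$ norms. Mean square
boundedness under disturbances with uniformly bounded second moments then
follows as it does for a stable scalar recursion. This recovers both
pre-stabilization results of \cite{source} under their stated assumptions.

\appendix
\section{Proof of Proposition \ref{prop:main}}\label{app:proof}

The inequalities \eqref{eq:lmi} are strict and finite in number. Hence there is
$q\in(0,1)$ with
\begin{equation}\label{eq:q}
\tilde A_i^T\Big(\sum_{j=1}^N\pi_{ij}(x)P_j\Big)\tilde A_i\preceq qP_i
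\qquad\text{for all } i\in S,\ x\in\mathbb{R}^n.
\end{equation}
Choose $0<c_1\le c_2$ with $c_1\mathbb{I}_n\preceq P_i\preceq c_2\mathbb{I}_n$
for all $i$. For a square integrable random vector $z$, put
\[
|z|_k=\big(\E[z^TP_{\theta_k}z]\big)^{1/2}.
\]
This is the $L^2$ norm of $P_{\theta_k}^{1/2}z$, so it obeys the triangle
inequality. Every $x_k$ is square integrable, by \eqref{eq:closed},
\eqref{eq:dist} and induction.

The vector $\tilde A_{\theta_k}x_k$ is $\F_k$-measurable. Conditioning on $\F_k$
and using \eqref{eq:trans} and \eqref{eq:q}, we get
\[
|\tilde A_{\theta_k}x_k|_{k+1}^2
=\E\Big[x_k^T\tilde A_{\theta_k}^T
\Big(\sum_{j=1}^N\pi_{\theta_kj}(x_k)P_j\Big)\tilde A_{\theta_k}x_k\Big]
\le q\,|x_k|_k^2.
\]
The triangle inequality and \eqref{eq:dist} now give
\[
|x_{k+1}|_{k+1}\le|\tilde A_{\theta_k}x_k|_{k+1}+|d_k|_{k+1}
\le\sqrt q\,|x_k|_k+\sqrt{c_2}\,D.
\]
Iterating from $|x_0|_0\le\sqrt{c_2}\,\Vert x_0\Vert$ and summing the geometric
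series, we find
\begin{equation}\label{eq:explicit}
\E\Vert x_k\Vert^2\le\frac{|x_k|_k^2}{c_1}
\le\frac{c_2}{c_1}\Big(q^{k/2}\Vert x_0\Vert+\frac{D}{1-\sqrt q}\Big)^2.
\end{equation}
Since $(a+b)^2\le2a^2+2b^2$, this yields \eqref{eq:msb} with $\beta_1=2c_2/c_1$
and $\beta_2=\beta_1D^2/(1-\sqrt q)^2$. Assumptions 1 and 3 entered only through
\eqref{eq:dist}, which proves the last assertion as well.\hfill$\square$

\end{document}
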